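\documentclass[british]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,babel}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qh}{\widehat{\mathbb{Q}}^N}
\newcommand{\Sn}{\mathcal{S}^N}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}^N}

\begin{document}
\title{Sequential Quasi-Monte Carlo without Regularity and Uniformly in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gerber and Chopin (2015) showed that SQMC (Sequential Quasi-Monte Carlo) with
$N$ particles has variance $o(N^{-1})$ at a fixed time, for regular models on
the unit cube. We strengthen their theorem in two ways. First, no regularity is
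needed: the conclusion holds on any standard Borel space, for any measurable
simulator, any bounded measurable weights and test function, and any injective
Borel sorting key. Unbounded weights are also covered, in probability. Second,
the $o(N^{-1})$ bound holds uniformly in time for a class of stable state-space
models that allows non-compact state spaces, discontinuous coefficients, and
unbounded, possibly misspecified, ergodic data. Under a boundedness condition,
the likelihood of $T$ observations is then estimated with vanishing relative
error from $o(T)$ particles. The rate cannot be improved in this generality,
and our tail condition on the weights cannot be dropped.

Key-words: Array-RQMC; Filter stability; Particle filtering; Randomized
Quasi-Monte Carlo; Time-uniform estimates
\end{abstract}

\section{Introduction}

SMC (Sequential Monte Carlo) approximates a sequence of distributions $\Q_t$,
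typically the filtering distributions of a state-space model, by weighted
samples $\Qh_t$ of size $N$. Two facts justify its wide use. Its mean square
error is $O(N^{-1})$ however irregular the model is, and for stable models this
error does not grow with $t$.

SQMC is the variant of SMC in which the particles are sorted, and are then
resampled and moved by means of an RQMC (randomized Quasi-Monte Carlo) point
set. It contains the array-RQMC method of L'Ecuyer et al.\ (2008) as the case of
constant weights. The purpose of this paper is to show that the advantage of
SQMC over SMC is robust in the same two senses: it requires no regularity, and
it persists over an infinite horizon.

\subsection{The theorem of Gerber and Chopin}

Theorem 7 of Gerber and Chopin (2015) states that, for scrambled nets and the
Hilbert sort,
\begin{equation}\label{eq:GC}
\E|\Qh_t(\varphi)-\Q_t(\varphi)|=o(N^{-1/2}),\qquad
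\var\{\Qh_t(\varphi)\}=o(N^{-1})
\end{equation}
for each fixed $t$. The state space is $[0,1)^d$. The particles must be
simulated by inverting a Lipschitz Rosenblatt transformation, with continuity
conditions on the inverse. Each $\Q_t$ must have a positive bounded density,
and the weights and $\varphi$ must be continuous and bounded. This rules out
discrete components, degenerate noise, Metropolis moves, indicator weights and
the estimation of probabilities. The authors close with two open problems: to
refine the rate, and to show that the error is stable in time. We address the
second.

Most later work concerns the first, at a fixed time and under structural
assumptions. He and Owen (2016) and Gerber et al.\ (2019) study quadrature and
resampling along the Hilbert curve. Li et al.\ (2022) obtain the rate
$N^{-1-4/\{d(d+4)\}}$ for Lipschitz models on a compact set, using a purpose-built
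point set. Du et al.\ (2026) obtain $N^{-4/3}$ for array-RQMC applied to scalar
Metropolis chains. Ho and Owen (2026) quote \eqref{eq:GC} as the best proven
rate for array-RQMC with the Hilbert sort.

\subsection{A note on time-uniform estimates}

The closest time-uniform result for SQMC is that of Gerber (2025). It concerns a
scalar linear Gaussian model whose observations are all zero. Its bound holds
almost surely and in Kolmogorov distance, which ours does not, but it is
slightly larger than the Monte Carlo rate $N^{-1/2}$.

For SMC, time-uniform bounds are classical under strong mixing (Del Moral,
2004, Chapter 7). On non-compact spaces, van Handel (2009) proves consistency of
time averages, and Whiteley (2013) and Douc et al.\ (2014) bound the asymptotic
variance. Recent non-asymptotic bounds cover deterministic data that satisfy a
compatibility condition (Del Moral and Gerber, 2026) and time-homogeneous models
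(arXiv:2612.36283). None of these results gives an error below the Monte Carlo
rate.

\subsection{Background, plan and notations}

Our proofs borrow several devices. The martingale and telescoping
decompositions of the error are standard (Del Moral, 2004). The drift condition
is of the type used by Douc et al.\ (2009) and Whiteley (2013), and the
two-chain argument for the forgetting of the filter follows Kleptsyna and
Veretennikov (2008) and Douc et al.\ (2009). Our tail condition on the weights
serves the same purpose as the tightness conditions of van Handel (2009). The
new ingredients are a compactness argument, which makes the RQMC gain uniform
over all particle configurations, and a bound on the excursions of the particle
system that uses second moments only.

Section \ref{sec:sqmc} describes the algorithm. Section \ref{sec:conv} contains
the main results, Section \ref{sec:ext} treats the likelihood and smoothing, and
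Section \ref{sec:ex} gives examples. Section \ref{sec:concl} lists what remains
open. Proofs are collected in the Appendix.

We write $\pi(\varphi)$ for the integral of $\varphi$ under $\pi$. A kernel $m$
acts on measures as $\pi m$ and on functions as $m(\varphi)$. For a function
$f(\bx,\bv)$ of a state and a vector of uniform variates, we set
$\|f\|_\pi^2=\iint f(\bx,\bv)^2\,\pi(\dd\bx)\,\dd\bv$. All functions are assumed
measurable.

\section{SQMC}\label{sec:sqmc}

\subsection{Formalisation}

Let $\X$ be a standard Borel space and $\mathcal U=[0,1)^q$, with
$1\le q\le\infty$. A model consists of maps $\Gamma_t:\X\times\mathcal U\to\X$
and weight functions $G_t:\X^2\to[0,\infty)$, for $t\ge0$. Let $m_t(\bx,\cdot)$
be the law of $\Gamma_t(\bx,\bv)$ when $\bv$ is uniform. The functions
$\Gamma_0$ and $G_0$ ignore their first argument, which we set to an arbitrary
point $\bx_{-1}$. For the Markov chain with kernels $m_t$, define
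\[
Z_t=\E\Big[\prod_{s=0}^tG_s(\bx_{s-1},\bx_s)\Big],\qquad
\Q_t(\varphi)=\frac1{Z_t}\E\Big[\varphi(\bx_t)\prod_{s=0}^tG_s(\bx_{s-1},\bx_s)\Big].
\]
We assume $0<Z_t<\infty$, and put $Z_{-1}=Z^N_{-1}=1$ and
$\Q_{-1}=\Qh_{-1}=\delta_{\bx_{-1}}$.

A \emph{key} is an injective Borel map $h:\X\to[0,1]$. Every standard Borel
space has one. The Hilbert sort of Gerber and Chopin (2015) is an example
(Gerber et al., 2019, Proposition 2). Given a probability measure $\mu$ with
finite support, list its atoms by increasing key, and give them consecutive
subintervals of $[0,1)$ whose lengths are their masses. Let $\xi_\mu(u)$ be the
atom whose interval contains $u$. Iteration $t\ge0$ of SQMC is as follows.
\begin{description}
\item[(a)] Generate a point set $(u_t^n,\bv_t^n)_{n=1}^N$ in
$[0,1)\times\mathcal U$. At time $0$ the coordinate $u$ is not needed.
\item[(b)] With $\mu=\Qh_{t-1}$, set $\tilde\bx^n_{t-1}=\xi_\mu(u_t^n)$ and
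$\bx_t^n=\Gamma_t(\tilde\bx_{t-1}^n,\bv_t^n)$.
\item[(c)] Set $w_t^n=G_t(\tilde\bx^n_{t-1},\bx_t^n)$ and
\[
\Qh_t=\frac{\sum_nw_t^n\delta_{\bx_t^n}}{\sum_nw_t^n},\qquad
Z_t^N=Z_{t-1}^N\,\frac1N\sum_nw_t^n.
\]
\end{description}
We write $\Sn_t=N^{-1}\sum_n\delta_{\bx_t^n}$, and take $\Qh_t=\Sn_t$ if all the
weights vanish. With the Hilbert key, this is Algorithm 3 of Gerber and Chopin
(2015) up to the labelling of the particles.

\subsection{Point sets}

The point sets are independent of each other and of the data. They have the same
law for all $t\ge1$, and each point is marginally uniform. The size $N$ runs
through an infinite set of integers. For a square integrable function $F$ on the
relevant cube, let $\mathcal V_N(F)$ be $N$ times the variance of the average of
$F$ over the point set. We assume throughout:
\begin{description}
\item[(R1)] There is a constant $g$ such that $\mathcal V_N(F)\le g\int F^2$ for
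all $N$ and $F$.
\item[(R2)] For each $F$, $\mathcal V_N(F)\to0$ as $N\to\infty$.
\end{description}
For finite $q$, both properties hold for nested scrambled nets in a fixed base
$b$ with bounded quality parameter, along $N=b^m$ (Owen, 1997, 1998). They also
hold for the first $N$ points of a scrambled $(t,s)$-sequence, with $N$
arbitrary (Gerber, 2015). Scrambled Sobol' points are therefore covered.

The case $q=\infty$ allows simulators that consume a random number of variates,
such as rejection samplers. One may then take a scrambled $(0,m,m)$-net in a
prime base $b\ge m$, complete it with independent uniform coordinates, and let
$m\to\infty$. The variance of such a net is at most $e$ times the Monte Carlo
variance (Owen, 1997), which gives (R1). Functions of the first $m$ coordinates
that are constant on the cubes of side $1/b$ are integrated exactly, and (R2)
follows by approximation.

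\section{Convergence study}\label{sec:conv}

We begin with a single iteration, then consider a fixed time, and finally an
infinite horizon.

\subsection{Preliminary result: one iteration}

Let $\mathcal V_N(\mu,f)$ stand for $\mathcal V_N(F)$ with
$F(u,\bv)=f(\xi_\mu(u),\bv)$. Let $\mathcal D$ be the set of functions
$p(h(\bx),\bv)$ with $p$ continuous on $[0,1]\times[0,1]^q$.

\begin{lem}\label{lem:one}
The set $\mathcal D$ is dense for the norm $\|\cdot\|_\pi$, for every
probability measure $\pi$ on $\X$. For $f'\in\mathcal D$,
$\omega_N(f'):=\sup_\mu\mathcal V_N(\mu,f')\to0$, and for all $f$ and all
finitely supported $\mu$,
\begin{equation}\label{eq:one}
\mathcal V_N(\mu,f)\le2g\|f-f'\|_\mu^2+2\omega_N(f').
\end{equation}
\end{lem}

The proof is in Appendix \ref{app:fixed}. The right-hand side of \eqref{eq:one}
is affine in $\mu$. When $\mu$ is the random particle approximation, we thus
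need to know only its mean. No information on its discrepancy is required, and
this is why regularity can be dispensed with.

\subsection{Stochastic bounds at a fixed time}

Fix $T$ and $\varphi\in L_1(\Q_T)$. Put $\varphi_T=\varphi$ and, for
$t=T,\dots,0$,
\[
f_t(\bx,\bv)=\frac{Z_{t-1}}{Z_t}\,G_t\big(\bx,\Gamma_t(\bx,\bv)\big)\,
\varphi_t\big(\Gamma_t(\bx,\bv)\big),\qquad
\varphi_{t-1}(\bx)=\int f_t(\bx,\bv)\,\dd\bv.
\]
The quantity
$\sigma_T^2(\varphi)=\sum_{t=0}^T\{\|f_t\|^2_{\Q_{t-1}}-\Q_T(\varphi)^2\}$
is the usual asymptotic variance of $L_T\Qh_T(\varphi)$ under SMC with
multinomial resampling, where $L_t=Z_t^N/Z_t$ (Del Moral, 2004, Chapter 9).

\begin{thm}\label{thm:fixed}
Consider any model and any key.
\begin{enumerate}
\item If $\sigma^2_T(\varphi)<\infty$, then
$\E|L_T\Qh_T(\varphi)-\Q_T(\varphi)|=o(N^{-1/2})$. If also
$\sigma_T^2(1)<\infty$, then $\Qh_T(\varphi)-\Q_T(\varphi)=o_P(N^{-1/2})$.
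\item If $G_0,\dots,G_T$ are bounded and $\varphi\in L_2(\Q_T)$, then
$\var\{L_T\Qh_T(\varphi)\}=o(N^{-1})$. If also $\varphi$ is bounded, then
\[
\E\big[\{\Qh_T(\varphi)-\Q_T(\varphi)\}^2\big]=o(N^{-1}).
\]
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:fixed}. Part 2 implies \eqref{eq:GC}, and of
the original assumptions on the model it keeps only the boundedness of $G_t$ and
$\varphi$. Part 1 says that SQMC beats the Monte Carlo rate whenever SMC has a
finite asymptotic variance.

\subsection{Stochastic bounds uniformly in time}\label{sec:unif}

We now consider bootstrap filters driven by data $y_t$ in a measurable space
$\mathcal Y$. The map $\Gamma_0$ is fixed, and
\[
\Gamma_t=\Gamma(y_t,\cdot,\cdot)\quad(t\ge1),\qquad
G_t(\bx_{t-1},\bx_t)=G_t(\bx_t)=G(y_t,\bx_t)\in(0,1]\quad(t\ge0).
\]
A likelihood that is bounded in $\bx$ may be brought to this form by dividing it
by a function of $y$. We assume that there are functions $V:\X\to[1,\infty)$ and
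$a:\mathcal Y\to[0,\infty)$, a probability measure $\nu$ on $\X$, and constants
$c>0$, $r_0\ge1$, $\lambda\in(0,1)$ and $\theta\in[1,1/\lambda)$, such that the
following holds for all data and all $t\ge0$, with $a_t=a(y_t)$.
\begin{description}
\item[(S1)] $m_t(e^{4V})\le e^{4\lambda V+c}$.
\item[(S2)] $m_t(\bx,\cdot)$ has a density with respect to $\nu$, and
$|\log m_t(\bx,\bx')|\le c\{V(\bx)+V(\bx')\}$.
\item[(S3)] $\nu(G_t\ind_{\{V\le r_0\}})\ge e^{-a_t}$.
\item[(S4)] $G_t(\bx')\le e^{a_t+(\theta-1)r}G_t(\bx)$ whenever $V(\bx)\le r$
and $V(\bx')>\theta r$.
\end{description}
These conditions involve no topology on $\X$. Condition (S4) limits the extent
to which the weights may favour remote states. For $V\equiv1$, (S1) and (S4)
hold trivially and (S2) is the classical strong mixing condition. Non-compact
examples are given in Section \ref{sec:ex}.

Let $\MSE(y_{0:t})$ be the mean square error of $\Qh_t(\varphi)$ when the data
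are $y_{0:t}$.

\begin{thm}\label{thm:unif}
Assume (S1)--(S4), and let $|\varphi|$ be bounded by a polynomial in $V$.
\begin{enumerate}
\item Let $(Y_t)_{t\in\mathbb Z}$ be stationary and ergodic, with
$\E\,a(Y_0)<\infty$. Then, almost surely,
\[
\varepsilon_N:=\sup_{t\ge0}\;N\,\MSE(Y_{-t:0})\longrightarrow0.
\]
In particular, for every $\delta>0$,
$\sup_{t\ge0}\Prob\{N\,\MSE(Y_{0:t})>\delta\}\to0$.
\item If in addition $a$ is bounded, then
$\sup_{t\ge0}\E\,\MSE(Y_{0:t})=o(N^{-1})$.
\item Suppose that $a$ is bounded, $\mathcal Y$ is a compact metric space,
$\Gamma$ does not depend on $y$, and $G(\cdot,\bx)$ is continuous for each
$\bx$. Then
\[
\sup_{t\ge0}\;\sup_{y_{0:t}}\;\MSE(y_{0:t})=o(N^{-1}).
\]
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:unif}. The data need not come from the model.
Constant data are allowed, so Part 2 covers time-homogeneous Feynman--Kac models
and, with $G\equiv1$, array-RQMC.

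The proof also shows that (R1) alone gives $\sup_N\varepsilon_N<\infty$ almost
surely. With independent uniform points, (R1) holds and the algorithm is the
ordinary bootstrap filter. Under our assumptions we thus obtain a non-asymptotic
counterpart of the variance bound of Douc et al.\ (2014).

\subsection{Sharpness}

\begin{prop}\label{prop:sharp}
Suppose that $N$ runs through the powers of an integer $b\ge2$.
\begin{enumerate}
\item For every positive sequence $\delta_N\to0$ there are a model satisfying
(S1)--(S4) with $a=0$, and a bounded $\varphi$, such that
$\limsup_NN\delta_N^{-1}\E[\{\Qh_1(\varphi)-\Q_1(\varphi)\}^2]=\infty$.
\item There are a model satisfying (S1)--(S3), IID data with
$\E\,a(Y_0)<\infty$, and a bounded $\varphi$, such that
$\limsup_N\sup_t\Prob\{|\Qh_t(\varphi)-\Q_t(\varphi)|\ge1/4\}\ge1/2$.
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{app:sharp}. Any explicit improvement of the rate
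therefore requires further assumptions, and without (S4) even time-uniform
consistency may fail.

\section{Extensions}\label{sec:ext}

\subsection{Estimation of evidence over long horizons}

Particle MCMC requires an unbiased estimate of $Z_T$ with a moderate relative
error. For SMC with multinomial resampling in strongly mixing models,
$Z_T^N/Z_T$ has a lognormal limit, in general non-degenerate, when $T/N$ tends to
a positive constant (B\'erard et al., 2014). This leads to the usual choice of
$N$ proportional to $T$. SQMC needs fewer particles.

\begin{thm}\label{thm:lik}
Assume (S1)--(S4) with $a$ bounded, and let the data be stationary and ergodic.
There is a sequence $T_N$ with $T_N/N\to\infty$ such that
\[
\max_{T\le T_N}\E\,\big|Z_T^N/Z_T-1\big|\longrightarrow0,
\]
where the expectation is over both the data and the point sets.
\end{thm}

The proof is in Appendix \ref{app:lik}.

\subsection{Smoothing}

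Forward smoothing applies SQMC to the path $\bx_{0:t}$, or to the pair formed by
$\bx_t$ and a running sum, and sorts these enlarged states (Gerber and Chopin,
2015, 2017). The enlarged kernels are singular, so the original theorem does not
apply to them. Theorem \ref{thm:fixed} does, because its proof is unchanged when
$\X$ and $h$ depend on $t$. With bounded weights, forward smoothing estimates of
bounded functions therefore have mean square error $o(N^{-1})$.

\section{Examples}\label{sec:ex}

At a fixed time, Theorem \ref{thm:fixed} applies to any model with a bounded
likelihood. One instance is the neural decoding model of Gerber and Chopin
(2015), whose kernel has no density. To illustrate Theorem \ref{thm:unif}, take
$\X=\mathbb R^d$, a non-degenerate Gaussian $m_0$, and
\[
\bx_t=M(\bx_{t-1})+\Sigma(\bx_{t-1})\boldsymbol\eta_t,\qquad
\boldsymbol\eta_t\sim\mathcal N_d(0,I).
\]
Suppose that $\Sigma$ and $\Sigma^{-1}$ are bounded, and that
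$\|M(\bx)\|\le\varrho\|\bx\|+C$ for some norm and some $\varrho<1$. Neither $M$
nor $\Sigma$ needs to be continuous. For $\lambda\in(\varrho^2,1)$ we have
$\|\bx_t\|^2\le\lambda\|\bx_{t-1}\|^2+C(1+\|\boldsymbol\eta_t\|^2)$. Hence (S1)
holds for $V=1+v_0\|\bx\|^2$ with $v_0>0$ small, and (S2) holds with
$\nu=\mathcal N_d(0,I)$. Fix $r_0=2$ and $\theta\in(1,1/\lambda)$, and write
$\ell=-\log G$.

\subsection{Example 1: subquadratic log-likelihoods}

Suppose that $\ell(y,\bx)\le\bar a(y)+C\|\bx\|^p$ with $p<2$. On $\{V\le r\}$ we
then have $\ell\le\bar a(y)+C'+(\theta-1)r$. Since $G\le1$, (S3) and (S4) hold
with $a=\bar a+C''$.

For data with a finite variance, this covers Student or Laplace errors added to
a sensor function of linear growth, Gaussian errors added to a bounded sensor
function, and logistic observations. It also covers stochastic volatility with
independent Student errors, in any dimension. In that case one may take
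$\bar a(y)=C\sum_i(1+|\log y_i^2|)$.

\subsection{Example 2: asymptotically radial log-likelihoods}

Suppose that there are $c_1,p>0$ such that, for every $\delta>0$,
\[
\big|\ell(y,\bx)-c_1\|\bx\|^p\big|\le\delta\|\bx\|^p+\bar a_\delta(y).
\]
If $V(\bx)\le r$ and $V(\bx')>\theta r$, then $\|\bx'\|^2\ge\theta\|\bx\|^2$.
Choose $\delta$ with $(c_1-\delta)\theta^{p/2}\ge c_1+\delta$. Then (S3) and (S4)
hold with $a=2\bar a_\delta+C$.

This covers observations of $\bx_t$ in Gaussian noise when $\|\cdot\|$ is the
Mahalanobis norm of that noise, and hence every stable scalar linear Gaussian
model. With $p=4$, it covers the observation equation $y_t=x_t^2/20+\epsilon_t$
of the first example of Gerber and Chopin (2015). In both cases the data need
only be stationary and ergodic with a finite variance.

\section{Conclusion and future work}\label{sec:concl}

The fact that SQMC improves on the Monte Carlo rate depends neither on the
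smoothness of the model nor on the geometry of the Hilbert curve. For the stable
models considered here, it does not depend on the horizon either.

Three questions remain. Theorem \ref{thm:unif} is limited to bootstrap filters.
Our verification of (S4) does not extend to stochastic volatility with Gaussian
errors, or to general multivariate linear Gaussian models, for which we have
only the fixed-time result. Finally, it would be useful to replace the
boundedness of $a$ in Theorem \ref{thm:lik} by a moment condition.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item A Lyapunov approach to uniform-in-time estimates for Feynman--Kac particle
models (2026). arXiv:2612.36283.
\item Bakhvalov, N. S. (1959). On the approximate calculation of multiple
integrals. \emph{Vestnik Moskov. Univ.}, 4.
\item B\'erard, J., Del Moral, P. and Doucet, A. (2014). A lognormal central
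limit theorem for particle approximations of normalizing constants.
\emph{Electron. J. Probab.}, 19.
\item Del Moral, P. (2004). \emph{Feynman--Kac Formulae}. Springer.
\item Del Moral, P. and Gerber, M. (2026). A perturbation theory for
Feynman--Kac models and their particle interpretations. arXiv:2610.21587.
\item Douc, R., Fort, G., Moulines, E. and Priouret, P. (2009). Forgetting the
initial distribution for hidden Markov models. \emph{Stochastic Process. Appl.},
119.
\item Douc, R., Moulines, E. and Olsson, J. (2014). Long-term stability of
sequential Monte Carlo methods under verifiable conditions. \emph{Ann. Appl.
Probab.}, 24.
\item Du, J., Dick, J., Pan, Z. and Zhu, H. (2026). Fixed-horizon error rates
for Array-RQMC Metropolis--Hastings. arXiv:2610.36431.
\item Gerber, M. (2015). On integration methods based on scrambled nets of
arbitrary size. \emph{J. Complexity}, 31.
\item Gerber, M. (2025). Safety of particle filters: some results on the time
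evolution of particle filter estimates. arXiv:2503.21334.
\item Gerber, M. and Chopin, N. (2015). Sequential quasi Monte Carlo. \emph{J.
R. Stat. Soc. B}, 77, 509--579.
\item Gerber, M. and Chopin, N. (2017). Convergence of sequential quasi-Monte
Carlo smoothing algorithms. \emph{Bernoulli}, 23.
\item Gerber, M., Chopin, N. and Whiteley, N. (2019). Negative association,
ordering and convergence of resampling methods. \emph{Ann. Statist.}, 47.
\item He, Z. and Owen, A. B. (2016). Extensible grids: uniform sampling on a
space filling curve. \emph{J. R. Stat. Soc. B}, 78.
\item Ho, V. N. P. and Owen, A. B. (2026). Walk on spheres and Array-RQMC.
arXiv:2605.12844.
\item Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Kleptsyna, M. L. and Veretennikov, A. Yu. (2008). On discrete time ergodic
filters with wrong initial data. \emph{Probab. Theory Related Fields}, 141.
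\item L'Ecuyer, P., L\'ecot, C. and Tuffin, B. (2008). A randomized quasi-Monte
Carlo simulation method for Markov chains. \emph{Oper. Res.}, 56.
\item Li, Y., Wang, W., Deng, K. and Liu, J. S. (2022). Stratification and
optimal resampling for sequential Monte Carlo. \emph{Biometrika}, 109.
\item Owen, A. B. (1997). Monte Carlo variance of scrambled net quadrature.
\emph{SIAM J. Numer. Anal.}, 34.
\item Owen, A. B. (1998). Scrambling Sobol' and Niederreiter--Xing points.
\emph{J. Complexity}, 14.
\item van Handel, R. (2009). Uniform time average consistency of Monte Carlo
particle filters. \emph{Stochastic Process. Appl.}, 119.
\item Whiteley, N. (2013). Stability properties of some particle filters.
\emph{Ann. Appl. Probab.}, 23.
\end{list}

\appendix
\section{Proofs}

Let $\mathcal F_t$ be generated by the point sets up to time $t$. The local error
\[
e_t(f)=\frac1N\sum_{n=1}^Nf(\tilde\bx_{t-1}^n,\bv_t^n)
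-\iint f(\bx,\bv)\,\Qh_{t-1}(\dd\bx)\,\dd\bv
\]
has mean zero given $\mathcal F_{t-1}$, and
\begin{equation}\label{eq:local}
N\,\E[e_t(f)^2\mid\mathcal F_{t-1}]=\mathcal V_N(\Qh_{t-1},f)
\le g\|f\|^2_{\Qh_{t-1}}.
\end{equation}

\subsection{Fixed time: Lemma \ref{lem:one} and Theorem \ref{thm:fixed}}
\label{app:fixed}

\subsubsection{Proof of Lemma \ref{lem:one}}

An injective Borel map between standard Borel spaces sends Borel sets to Borel
sets (Kechris, 1995, Theorem 15.1). Every $f$ can therefore be written as
$\tilde f(h(\bx),\bv)$ with $\tilde f$ Borel. Continuous functions are dense in
$L_2$ of any Borel probability measure on a compact metric space, so
$\mathcal D$ is dense.

Let $f'=p(h(\cdot),\cdot)\in\mathcal D$. For each $\mu$, the map $h\circ\xi_\mu$
is non-decreasing. The integrand $f'(\xi_\mu(u),\bv)$ thus belongs to
\[
\mathcal K=\big\{(u,\bv)\mapsto p(\zeta(u),\bv):\
\zeta:[0,1)\to[0,1]\text{ non-decreasing}\big\}.
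\]
By Helly's selection theorem and bounded convergence, $\mathcal K$ is compact in
$L_2$. The seminorms $\mathcal V_N^{1/2}$ are $\sqrt g$-Lipschitz by (R1) and
tend to zero pointwise by (R2). They therefore tend to zero uniformly on
$\mathcal K$, which gives $\omega_N(f')\to0$. The triangle inequality and (R1)
give \eqref{eq:one}.

\subsubsection{Proof of Theorem \ref{thm:fixed}}

By the definitions of the algorithm and of $f_t$,
\[
L_t\Qh_t(\varphi_t)=L_{t-1}\frac1N\sum_nf_t(\tilde\bx^n_{t-1},\bv_t^n).
\]
For a non-negative test function, the right-hand side has conditional mean
$L_{t-1}\Qh_{t-1}(\varphi_{t-1})$. Iterating, we recover the unbiasedness property
\begin{equation}\label{eq:unb}
\E[L_t\Qh_t(\phi)]=\Q_t(\phi)\qquad\text{for all }t\text{ and all }\phi\ge0.
\end{equation}
In particular $\E L_t=1$, and $L_t\Qh_t$ almost surely gives no mass to the
$\Q_t$-null set on which $\varphi_t$ may be undefined. For
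$\varphi\in L_1(\Q_T)$ we obtain the martingale decomposition
\begin{equation}\label{eq:mart}
L_T\Qh_T(\varphi)-\Q_T(\varphi)=\sum_{t=0}^TL_{t-1}e_t(f_t).
\end{equation}

Suppose $\sigma_T^2(\varphi)<\infty$. For $t\ge1$ and $f'\in\mathcal D$,
equations \eqref{eq:one}, \eqref{eq:local} and \eqref{eq:unb} give
\[
N\,\E[L_{t-1}e_t(f_t)^2]\le2g\|f_t-f'\|^2_{\Q_{t-1}}+2\omega_N(f').
\]
Letting $N\to\infty$ and then $f'\to f_t$, we get
\begin{equation}\label{eq:key}
N\,\E[L_{t-1}e_t(f_t)^2]\to0.
\end{equation}
For $t=0$, \eqref{eq:key} is (R2).

By the Cauchy--Schwarz inequality,
$\E|L_{t-1}e_t(f_t)|\le\E[L_{t-1}e_t(f_t)^2]^{1/2}$, which proves the first claim
of Part 1. Applied to the constant function, that claim gives
$L_T=1+o_P(N^{-1/2})$. The second claim follows by taking the ratio.

Now let the weights be bounded. Then
$\Q_{t-1}(\varphi_{t-1}^2)\le\|f_t\|_{\Q_{t-1}}^2\le C\,\Q_t(\varphi_t^2)$, so
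$\sigma^2_T(\varphi)<\infty$ for $\varphi\in L_2(\Q_T)$. Each $L_t$ is bounded
uniformly in $N$, and the terms of \eqref{eq:mart} are orthogonal. Hence
\eqref{eq:key} gives $\var\{L_T\Qh_T(\varphi)\}=o(N^{-1})$, and in particular
$\var(L_T)=o(N^{-1})$. For bounded $\varphi$ we conclude from
\[
|\Qh_T(\varphi)-\Q_T(\varphi)|\le|L_T\Qh_T(\varphi)-\Q_T(\varphi)|
+\|\varphi\|_\infty|L_T-1|.
\]

\subsection{Time-uniform bounds: Theorem \ref{thm:unif}}\label{app:unif}

\subsubsection{Setup}

Fix a realisation of $(Y_0,Y_{-1},\dots)$. For a horizon $t\ge0$, run the
algorithm on $y_s=Y_{s-t}$, $0\le s\le t$. The observation at lag $k=t-s$ then
does not depend on $t$. In this subsection, expectations are conditional on the
data.

Let $A=\E\,a(Y_0)+1$ and $\epsilon\in(0,1]$. By the ergodic theorem, almost
surely there is a finite $B\ge1$ such that
$|\sum_{i=0}^{k-1}a(Y_{-i})-k(A-1)|\le(B+\epsilon k)/2$ for all $k$. Subtracting
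two such sums gives, for every $t$,
\begin{equation}\label{eq:data}
\sum_{j=i+1}^sa_j\le A(s-i)+\chi_s\quad(-1\le i\le s\le t),\qquad
\chi_s:=B+\epsilon(t-s).
\end{equation}
If $a$ is bounded, we take instead $A=\sup a$, $B=1$ and $\epsilon=0$, and
\eqref{eq:data} holds for all data.

Unless stated otherwise, $C$ denotes a constant that depends only on $g$, $A$,
$V(\bx_{-1})$ and the constants in (S1)--(S4). In particular it does not depend
on $\epsilon$, $B$, $s$, $t$ or $N$. We shall twice require $\epsilon$ to be
small in terms of such constants. Since $\chi_s\ge1$, constant factors can be
absorbed in $e^{C\chi_s}$.

Put $W=e^V$, $\vartheta=\theta\lambda<1$ and $\gamma=(1-\vartheta)/\theta$. From
\eqref{eq:data}, $a_{s-j}\le A+\chi_s+j$, and so
\begin{equation}\label{eq:geo}
\sum_{j=0}^s\vartheta^j(1+a_{s-j})\le C\chi_s.
\end{equation}
Define $K_s(\bx,\dd\bx')=m_s(\bx,\dd\bx')G_s(\bx')$ and
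\[
K_{s,i}=K_{s+1}\cdots K_i,\qquad\beta_s=K_{s,t}(1),\qquad
\Phi_{s,i}\mu=\frac{\mu K_{s,i}}{\mu K_{s,i}(1)},\qquad
\Psi_s\mu(\phi)=\frac{\mu(G_s\phi)}{\mu(G_s)}.
\]
Then $\Qh_s=\Psi_s\Sn_s$ and $\Q_t=\Phi_{-1,t}\Qh_{-1}$. For a function $\psi$ on
$\X$, write $e_s[\psi]=e_s(\psi\circ\Gamma_s)=\Sn_s(\psi)-\Qh_{s-1}m_s(\psi)$. By
\eqref{eq:local},
\begin{equation}\label{eq:local2}
N\,\E\big[e_s[\psi]^2\mid\mathcal F_{s-1}\big]\le g\,\Qh_{s-1}m_s(\psi^2),
\end{equation}
and this remains true when $\psi$ is $\mathcal F_{s-1}$-measurable.

\subsubsection{Moments of the particle system}

For $p\in\{1,4\}$ and any probability measure $\mu$ with $\mu(W^p)<\infty$,
\begin{equation}\label{eq:two}
\mu m_s(W^p)\le e^c\mu(W^p)^\lambda,\qquad
\Psi_s\mu(W^p)\le2^{1+\theta}e^{a_s}\mu(W^p)^\theta.
\end{equation}
The first inequality follows from (S1) and Jensen's inequality. For the second,
define $r$ by $e^{pr}=2\mu(W^p)$, so that $\mu(V\le r)\ge1/2$. By (S4),
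$G_s\le2e^{a_s+(\theta-1)r}\mu(G_s)$ on $\{V>\theta r\}$. Therefore
\[
\Psi_s\mu(W^p)\le e^{p\theta r}+e^{a_s+(\theta-1)r+pr}\le2e^{a_s}e^{p\theta r},
\]
as claimed. Iterating \eqref{eq:two} and using \eqref{eq:geo}, we obtain
\begin{equation}\label{eq:flow}
\Phi_{s,i}\mu(W)\le e^{C\chi_i}\mu(W),\qquad -1\le s\le i\le t.
\end{equation}

\begin{lem}\label{lem:mom}
Let $\epsilon$ be small enough. For $0\le s\le t$,
$\E\,\Qh_{s-1}m_s(W^4)\le e^{C\chi_s}$. For $-1\le s\le t$, there is an
$\mathcal F_s$-measurable $\Delta_s\ge0$ such that
\[
\Qh_s(W)^\gamma\le e^{C\chi_s}(1+\Delta_s),\qquad
\E\Delta_s^2\le e^{C\chi_s}/N.
\]
\end{lem}

\begin{proof}
Let $M_s=\E\,\Qh_{s-1}m_s(W^4)=\E\,\Sn_s(W^4)$. Then $M_0\le C$, and
\eqref{eq:two} and Jensen's inequality give
$M_s\le Ce^{a_{s-1}}M_{s-1}^\vartheta$. The first claim follows from
\eqref{eq:geo}.

Let $\delta_s=|e_s[W]|$. By \eqref{eq:local2} and the first claim,
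$\E\delta_s^2\le e^{C\chi_s}/N$. Since $W\ge1$, we have
$\Sn_s(W)\le(1+\delta_s)\,\Qh_{s-1}m_s(W)$. Hence, by \eqref{eq:two},
\[
\log\Qh_s(W)\le\vartheta\log\Qh_{s-1}(W)+C+a_s+\theta\log(1+\delta_s).
\]
Set $\Delta_s=(1-\vartheta)\sum_{j=0}^s\vartheta^j\delta_{s-j}$, with
$\Delta_{-1}=0$. Iterate the last display and multiply by $\gamma$. By
\eqref{eq:geo} and the concavity of the logarithm,
$\gamma\log\Qh_s(W)\le C\chi_s+\log(1+\Delta_s)$. Finally, by convexity,
\[
\E\Delta_s^2\le(1-\vartheta)\sum_{j\ge0}\vartheta^je^{C(\chi_s+\epsilon j)}/N.
\]
This has the required form once $\vartheta e^{C\epsilon}\le(1+\vartheta)/2$.
\end{proof}

\subsubsection{Stability of the exact filter}

Let $S_0=\{V\le r_0\}$ and $A'=A+2cr_0$. By (S2) and (S3),
$K_j(\bx,S_0)\ge W(\bx)^{-c}e^{-cr_0-a_j}$. Keep only the paths that stay in
$S_0$ after the first step. Jensen's inequality and \eqref{eq:data} then give
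\begin{equation}\label{eq:low}
\mu K_{s,i}(S_0)\ge\mu(W)^{-c}e^{-A'(i-s)-\chi_s},\qquad -1\le s<i\le t.
\end{equation}
The same lower bound with $i=t$ holds for $\mu(\beta_s)$, including when $s=t$.

Next let $(\bx_j)_{j\ge s}$ be the chain with kernels $m_j$ started from
$\bx_s=\bx$. Since $W^{1-\lambda}m_j(W)\le e^cW$, induction gives
\begin{equation}\label{eq:super}
\E\Big[W(\bx_i)\prod_{j=s}^{i-1}W(\bx_j)^{1-\lambda}\Big]\le e^{c(i-s)}W(\bx).
\end{equation}

\begin{lem}\label{lem:stab}
There is a constant $\rho<1$, depending on the same quantities as $C$, with the
following property. For $0\le s\le t$, $k=t-s$, $|\varphi|\le W$, and probability
measures $\mu$ and $\mu'$ that integrate $W$,
\begin{align}
\beta_s(\bx)/\mu(\beta_s)&\le e^{C\chi_s}\mu(W)^CW(\bx),\label{eq:sa}\\
\big|K_{s,t}\{\varphi-\Phi_{s,t}\mu(\varphi)\}(\bx)\big|/\mu(\beta_s)
&\le\rho^ke^{C\chi_s}\mu(W)^CW(\bx)^2,\label{eq:sb}\\
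|\Phi_{s,t}\mu'(\varphi)-\Phi_{s,t}\mu(\varphi)|
&\le\rho^ke^{C\chi_s}\{\mu(W)\mu'(W)\}^C.\label{eq:sc}
\end{align}
\end{lem}

\begin{proof}
Choose $r\ge r_0$ with $(1-\lambda)r/4\ge2c+2A'+1$. Let $S=\{V\le r\}$ and
$\kappa=e^{2cr}$. On $S\times S$ the densities $m_j$ lie between $1/\kappa$ and
$\kappa$.

\emph{Proof of \eqref{eq:sa}.} We may assume $s<t$. Let $\tau$ be the first
$i\ge s+2$ such that $\bx_{i-1}$ and $\bx_i$ are both in $S$. Let
$s+2\le i\le t+1$. On $\{\tau\ge i\}$, at least $(i-s-2)/2$ of the states
$\bx_{s+1},\dots,\bx_{i-1}$ lie outside $S$. By \eqref{eq:super} at time $i-1$,
\[
\Prob(\tau\ge i)\le CW(\bx)e^{-(A'+1)(i-s)}.
\]
Decompose according to $\tau$, and bound the weights before $\tau$ by one:
\[
\beta_s(\bx)\le\sum_{i=s+2}^t\Prob(\tau\ge i)\,\kappa\,\nu(\ind_SG_i\beta_i)
+\Prob(\tau\ge t+1).
\]
On the other hand,
$\mu(\beta_s)\ge\mu K_{s,i-1}(S_0)\,\kappa^{-1}\nu(\ind_SG_i\beta_i)$ for each $i$
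in the sum. Dividing term by term and using \eqref{eq:low}, we get
$\beta_s(\bx)/\mu(\beta_s)\le CW(\bx)\mu(W)^ce^{\chi_s}\sum_{i>s}e^{-(i-s)}$.

\emph{Proof of \eqref{eq:sb} and \eqref{eq:sc}.} Let
\[
\Xi_j(\bx,\bx')=K_{j,t}(\varphi)(\bx)\,\beta_j(\bx')
-\beta_j(\bx)\,K_{j,t}(\varphi)(\bx'),
\]
so that $\Xi_{j-1}=(K_j\otimes K_j)(\Xi_j)$. The function $(G_j\otimes G_j)\Xi_j$
is antisymmetric, and its integral over $S\times S$ under $\nu\otimes\nu$ is
zero. The recursion is therefore unchanged if we subtract $\kappa^{-2}$ from the
density of $m_j\otimes m_j$ when all four of its arguments are in $S$. There, the
modified density is non-negative and at most $1-\kappa^{-4}$ times the original.

Run two independent chains from $\bx$ and $\bx'$ at time $s$. Let $J$ count the
$j\in\{s+1,\dots,t\}$ such that both chains are in $S$ at times $j-1$ and $j$.
The modified recursion gives
\[
|\Xi_s(\bx,\bx')|\le\E\Big[(1-\kappa^{-4})^J\{W(\bx_t)+W(\bx_t')\}
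\prod_{j=s+1}^tG_j(\bx_j)G_j(\bx_j')\Big].
\]
Integrate under $\mu'(\dd\bx)\mu(\dd\bx')$, and let
$\rho=\max\{(1-\kappa^{-4})^{1/2},e^{-1}\}$. The event $\{J\ge k/2\}$ contributes
at most
\[
\rho^k\mu(\beta_s)\mu'(\beta_s)\{\Phi_{s,t}\mu(W)+\Phi_{s,t}\mu'(W)\}.
\]
On $\{J<k/2\}$, there are at least $k/4-1$ times in $\{s,\dots,t-1\}$ at which one
of the chains is outside $S$. Use $G_j\le1$ and
$W(\bx_t)+W(\bx'_t)\le2W(\bx_t)W(\bx'_t)$, and apply \eqref{eq:super} to both
chains. This event then contributes at most $Ce^{-(2A'+1)k}\mu(W)\mu'(W)$.
Together with \eqref{eq:flow}, this yields
\[
|\mu'\otimes\mu(\Xi_s)|\le\rho^ke^{C\chi_s}\mu(W)\mu'(W)
\big\{\mu(\beta_s)\mu'(\beta_s)+e^{-2A'k}\big\}.
\]
To obtain \eqref{eq:sc}, divide by $\mu(\beta_s)\mu'(\beta_s)$ and use
\eqref{eq:low}. To obtain \eqref{eq:sb}, take $\mu'=\delta_\bx$, divide by
$\mu(\beta_s)^2$, and use \eqref{eq:low} and \eqref{eq:sa}.
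\end{proof}

\subsubsection{Local errors at a fixed lag}

This is the only step of the proof that uses (R2).

\begin{lem}\label{lem:lag}
For each fixed $k\ge0$ and each $\psi$ with $|\psi|\le W$,
$\sup_{t\ge k}N\,\E\,e_{t-k}[\psi]^2\to0$.
\end{lem}

\begin{proof}
Here $C$ may also depend on $k$ and $B$. Let $s=t-k$ and $H\ge1$. By
\eqref{eq:local2} and Lemma \ref{lem:mom},
$N\,\E\,e_s[\psi\ind_{\{W>H\}}]^2\le CH^{-2}$. Put
$f=(\psi\ind_{\{W\le H\}})\circ\Gamma_s$. For $s=0$, (R2) gives
$N\,\E\,e_0(f)^2\to0$.

For $s\ge1$, the function $f$ does not depend on $t$. Take $f'\in\mathcal D$ with
$|f'|\le H$, and let $\phi(\bx)=\int(f-f')^2(\bx,\bv)\,\dd\bv\le4H^2$. By
\eqref{eq:one},
\[
N\,\E\,e_s(f)^2\le2g\,\E\,\Qh_{s-1}(\phi)+2\omega_N(f').
\]
Let $\Omega=\{\Delta_{s-2}\le1\}$ and $\pi=\Qh_{s-2}m_{s-1}$. By Lemma
\ref{lem:mom}, $\Prob(\Omega^c)\le C/N$, and $\Qh_{s-2}(W)\le C$ on $\Omega$. On
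$\Omega$ we therefore have $\pi(W)\le C$ by \eqref{eq:two}, and
$\pi(G_{s-1})\ge1/C$ by \eqref{eq:low}. Distinguish whether or not both ends of
the transition lie in $\{V\le r\}$. Then (S2) and Markov's inequality give, on
$\Omega$ and for any $r\ge1$,
\[
\pi(\phi)\le e^{2cr}\nu(\phi)+CH^2e^{-r}.
\]
By \eqref{eq:local2} and Chebyshev's inequality, the event
$\Omega\cap\{\Sn_{s-1}(G_{s-1})<\pi(G_{s-1})/2\}$ has probability at most $C/N$.
On the rest of $\Omega$, $\Qh_{s-1}(\phi)\le C\Sn_{s-1}(\phi)$, and
$\Sn_{s-1}(\phi)$ has mean $\pi(\phi)$ given $\mathcal F_{s-2}$. Collecting these
bounds, for all $t>k$,
\begin{equation}\label{eq:lag}
N\,\E\,e_s[\psi]^2\le C\big\{H^{-2}+H^2e^{-r}+e^{2cr}\|f-f'\|_\nu^2
+\omega_N(f')+H^2/N\big\}.
\end{equation}
Choose $H$, then $r$, then $f'$, so that the first three terms are small. The
last choice is possible because $\mathcal D$ is dense and is stable under
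truncation to $[-H,H]$. Then let $N\to\infty$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:unif}}

After rescaling, we may assume $|\varphi|\le W^{\gamma/2}$. Write
\[
\Qh_t(\varphi)-\Q_t(\varphi)=\sum_{s=0}^tD_s,\qquad
D_s=\Phi_{s,t}\Qh_s(\varphi)-\Phi_{s-1,t}\Qh_{s-1}(\varphi).
\]
Fix $s$, and put $k=t-s$ and $\mu=\Phi_{s-1,s}\Qh_{s-1}$. Define the
$\mathcal F_{s-1}$-measurable functions
\begin{equation}\label{eq:psi}
\psi_s=\frac{G_s\,K_{s,t}\{\varphi-\Phi_{s,t}\mu(\varphi)\}}{\Qh_{s-1}(\beta_{s-1})},
\qquad\psi_s'=\frac{G_s\,\beta_s}{\Qh_{s-1}(\beta_{s-1})}.
\end{equation}
Their means under $\Qh_{s-1}m_s$ are $0$ and $1$, and
$D_s=\Sn_s(\psi_s)/\Sn_s(\psi_s')$. Hence
\begin{equation}\label{eq:D}
D_s=e_s[\psi_s]-D_s\,e_s[\psi_s'].
\end{equation}
The denominator in \eqref{eq:psi} equals $\Qh_{s-1}m_s(G_s)\,\mu(\beta_s)$. By
\eqref{eq:flow}, \eqref{eq:low}, \eqref{eq:sa} and \eqref{eq:sb},
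\begin{equation}\label{eq:psib}
|\psi_s|\le\rho^ke^{C\chi_s}\Qh_{s-1}(W)^CW^2,\qquad
\psi_s'\le e^{C\chi_s}\Qh_{s-1}(W)^CW.
\end{equation}

Let $R_s=\max(\Delta_{s-1},\Delta_s)$, so that $\E R_s^2\le e^{C\chi_s}/N$. In
view of Lemma \ref{lem:mom}, we have two bounds on $D_s$:
\begin{equation}\label{eq:Db}
|D_s|\le\rho^ke^{C\chi_s}(1+R_s)^C,\qquad|D_s|\le e^{C\chi_s}(1+R_s)^{1/2}.
\end{equation}
The first comes from \eqref{eq:sc} and \eqref{eq:flow}. The second comes from
$|\varphi|\le W^{\gamma/2}$, Jensen's inequality and \eqref{eq:flow}. A weighted
geometric mean of the two gives a constant $\alpha\in(0,1]$ such that
$|D_s|\le\rho^{\alpha k}e^{C\chi_s}(1+R_s)$.

\paragraph{A summable bound.}
On $\{R_s>1\}$ we have $1+R_s\le2R_s$, and therefore
\[
N\,\E[D_s^2;R_s>1]\le\rho^{2\alpha k}e^{C\chi_s}.
\]
On $\{R_s\le1\}$, \eqref{eq:D} and \eqref{eq:Db} give
$|D_s|\le|e_s[\psi_s]|+\rho^ke^{C\chi_s}|e_s[\psi'_s]|$. This event is contained
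in $\{\Delta_{s-1}\le1\}\in\mathcal F_{s-1}$, on which
$\Qh_{s-1}(W)\le e^{C\chi_s}$. By \eqref{eq:local2} and \eqref{eq:psib},
\[
N\,\E[D_s^2;R_s\le1]\le\rho^{2k}e^{C\chi_s}\,\E\,\Qh_{s-1}m_s(W^4).
\]
With Lemma \ref{lem:mom}, these bounds give
$N\,\E D_s^2\le\rho^{2\alpha k}e^{C(B+\epsilon k)}$. We now fix $\epsilon$ small
enough for Lemma \ref{lem:mom} and such that $e^{C\epsilon}\le\rho^{-\alpha}$. Then
\begin{equation}\label{eq:sum}
N\,\E D_{t-k}^2\le e^{CB}\rho^{\alpha k}\qquad\text{for all }N\text{ and all }t\ge k.
\end{equation}

\paragraph{Each term vanishes.}
Fix $k$, and let constants depend also on $k$ and $B$. For $M\ge1$, the second
bound in \eqref{eq:Db} gives
\[
N\,\E[D_s^2;R_s>M]\le CN\,\E R_s^2/M\le C/M.
\]
On $\{R_s\le M\}$, the quantities $|D_s|$, $|\Phi_{s,t}\mu(\varphi)|$ and
$1/\Qh_{s-1}(\beta_{s-1})$ are bounded by a constant $C_M$, by \eqref{eq:Db},
\eqref{eq:flow} and \eqref{eq:low}. On this event, \eqref{eq:D} therefore gives
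\[
|D_s|\le C_M\big\{|e_s[G_sK_{s,t}(\varphi)]|+|e_s[G_s\beta_s]|\big\}.
\]
The two functions in square brackets are bounded by $e^{ck}W$. They are determined
by the last $k+1$ observations, and so do not depend on $t$. Apply Lemma
\ref{lem:lag} and then let $M\to\infty$. This gives
\begin{equation}\label{eq:each}
\sup_{t\ge k}N\,\E D_{t-k}^2\to0.
\end{equation}

\paragraph{Conclusion.}
By Minkowski's inequality,
$\varepsilon_N^{1/2}\le\sum_{k\ge0}\sup_{t\ge k}(N\,\E D_{t-k}^2)^{1/2}$. The
series tends to zero by \eqref{eq:sum}, \eqref{eq:each} and dominated
convergence. Since $Y_{0:t}$ and $Y_{-t:0}$ have the same law, Part 1 follows. If
$a$ is bounded, then $B=1$, and \eqref{eq:sum} bounds $\varepsilon_N$ by a
constant. Part 2 follows by bounded convergence.

For Part 3, \eqref{eq:sum} holds for all data with $B=1$. It remains to check
that Lemma \ref{lem:lag}, as applied above, is uniform in the last $k+1$
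observations. For fixed $H$, the functions $f$ in its proof are uniformly
bounded. They depend continuously on these observations at each $(\bx,\bv)$, by
dominated convergence. They thus form a compact set for $\|\cdot\|_\nu$, and
finitely many $f'$ suffice in \eqref{eq:lag}. For $s=0$, we use in the same way
the fact that (R2) holds uniformly on compact subsets of $L_2$.

\subsection{Evidence: proof of Theorem \ref{thm:lik}}\label{app:lik}

Since $a$ is bounded, the estimates of Appendix \ref{app:unif} hold with
$\chi_s=1$ for all data and all horizons. Expectations now include the data. We
write $\beta_{s,t}$ and $\psi'_{s,t}$ to display the horizon. From
\eqref{eq:psi},
\[
1+e_s[\psi'_{s,T}]=\Sn_s(G_s)\frac{\Qh_s(\beta_{s,T})}{\Qh_{s-1}(\beta_{s-1,T})},
\qquad\text{so that}\qquad
\frac{Z_T^N}{Z_T}=\prod_{s=0}^T\big(1+e_s[\psi'_{s,T}]\big).
\]
Fix $M\ge1$. The variables
$\zeta_s=e_s[\psi'_{s,T}]\ind_{\{\Delta_{s-1}\le M\}}$ are martingale differences
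given the data. We claim that
\begin{equation}\label{eq:zeta}
\sup_T\max_{s\le T}N\,\E\zeta_s^2\to0.
\end{equation}

Fix $k$. Let $t=\min(s+k,T)$ and $\mu=\Phi_{s-1,s}\Qh_{s-1}$, and work on
$\{\Delta_{s-1}\le M\}$. The function
$\phi=\beta_{t,T}/\Phi_{s,t}\mu(\beta_{t,T})$ satisfies $\Phi_{s,t}\mu(\phi)=1$,
and $\phi\le C_MW$ by \eqref{eq:flow} and \eqref{eq:sa}. Moreover,
\[
\psi'_{s,T}-\psi'_{s,t}
=\frac{G_s}{\Qh_{s-1}m_s(G_s)}\,\frac{K_{s,t}(\phi-1)}{\mu(\beta_{s,t})}.
\]
This difference vanishes if $t=T$. Otherwise it is bounded in absolute value by
$C_M\rho^kW^2$, by \eqref{eq:low} and \eqref{eq:sb}. Using \eqref{eq:local2} and
Lemma \ref{lem:mom} for the difference, and \eqref{eq:low} for the denominator of
$\psi'_{s,t}$, we get
\[
N\,\E\zeta_s^2\le C_M\rho^{2k}
+C_{M,k}\max_{0\le i\le k}N\,\E\,e_s[G_s\beta_{s,s+i}]^2.
\]
Given the data, each term of the maximum is at most $g$. By stationarity, Lemma
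\ref{lem:lag} and bounded convergence, the maximum tends to zero uniformly in
$s$. Letting $k\to\infty$ proves \eqref{eq:zeta}.

Now let $T$ vary with $N$, subject to $T+1\le jN$ for a fixed $j$. By
\eqref{eq:zeta},
\[
\E\Big(\sum_s\zeta_s\Big)^2=\E\sum_s\zeta_s^2\to0,
\]
and hence $\prod_s(1+\zeta_s)\to1$ in probability. This product differs from
$Z_T^N/Z_T$ with probability at most $\sum_s\Prob(\Delta_{s-1}>M)\le Cj/M^2$. As
$M$ is arbitrary, $Z_T^N/Z_T\to1$ in probability. The ratio is non-negative with
mean one, so $\E|Z_T^N/Z_T-1|=2\,\E(1-Z_T^N/Z_T)_+\to0$.

We have shown that $\max_{T<jN}\E|Z_T^N/Z_T-1|\to0$ for every $j$. The same
therefore holds with $j=j_N$, for some $j_N$ that tends to infinity slowly enough.

\subsection{Sharpness: proof of Proposition \ref{prop:sharp}}\label{app:sharp}

\subsubsection{Part 1}

Let $\X=[0,1)$, $G\equiv1$ and $V\equiv1$, and let $\Gamma_t(\bx,\bv)$ be the first
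coordinate of $\bv$. We use the random-sign argument of Bakhvalov (1959). Divide
$\X$ into $2N$ equal intervals, and let $p_i$ be the proportion of the particles
at time $1$ that fall in interval $i$. If $\varphi$ takes independent random signs
on these intervals, its mean square error averaged over the signs is
\[
\E\sum_i\Big(p_i-\frac1{2N}\Big)^2=\E\sum_ip_i^2-\frac1{2N}\ge\frac1{2N}.
\]
The maps
$\varphi\mapsto(N\delta_N^{-1}\E[\{\Qh_1(\varphi)-\Q_1(\varphi)\}^2])^{1/2}$ are
thus continuous seminorms on the Banach space of bounded measurable functions,
with norms at least $(2\delta_N)^{-1/2}$. The uniform boundedness principle
provides the required $\varphi$.

\subsubsection{Part 2}

Let $\X=\mathbb Z$, with $V(0)=1$, and $V(l)=2^{l+1}$ and $V(-l)=2^l$ for $l\ge1$.
Let $\nu$ be proportional to $e^{-V}$. The \emph{default} successor of $x$ is $-x$
if $x>0$, and $0$ otherwise. Any other state $x'$ receives probability
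\[
e^{-5V(x')}\quad\text{if }x'\ge\max(1,|x|),\qquad
e^{-100\{V(x)+V(x')\}}\quad\text{otherwise}.
\]
We call moves of the second kind \emph{rare}. The default successor receives the
remaining mass, which exceeds $1/2$. Let $m_0$ be the law of one step from $0$.
The data are IID, with $\Prob(Y_t=y)=2\cdot3^{-y}$ for $y\ge1$, and
\[
G(y,x)=\exp\big[-100\{2^y\ind_{\{x\ne y\}}+V(x)\ind_{\{x<0\}}\}\big].
\]
Then (S1)--(S3) hold with $\lambda=1/2$, $r_0=1$ and $a(y)=100\cdot2^y+C$, and
$\E\,a(Y_0)<\infty$.

For large $l$, put $n=2^l$ and choose a power $N=N_l$ of $b$ in
$[e^{12n},e^{15n}]$. At any time $s$, each of the following events has
probability $O(e^{-2n})$:
\begin{itemize}
\item[(i)] some new particle is greater than $l$;
\item[(ii)] some particle makes a rare move from or to a state $x$ with $|x|\ge l$;
\item[(iii)] $\Qh_{s-1}(\{l\})\ge1-e^{-85n}$, and some ancestor differs from $l$;
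\item[(iv)] all the particles at time $s-1$ lie in $[-l,l]$, and no new particle
equals $l$.
\end{itemize}
For (i)--(iii) this is a union bound over the particles. For (iv), each new
particle equals $l$ with conditional probability $e^{-10n}$, so (R1) and
Chebyshev's inequality give the bound $ge^{10n}/N$.

Let $t\ge4^l=n^2$, and consider the last $4^l$ steps up to time $t$. With
probability tending to one, uniformly in $t$, none of (i)--(iv) occurs during
these steps, and $Y_s=l$ at one of them after the second. Suppose this is the
case. From the second step on, all the particles lie in $[-l,l]$. From the third
step on, at least one of them equals $l$.

At a step after the second with $Y_s=l$, we then have
\[
\Qh_s(\{l\})\ge1-Ne^{-100n}\ge1-e^{-85n}.
\]
This inequality persists until time $t$. Indeed, if it holds at one step, all the
ancestors at the next step equal $l$, and all the new particles lie in
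$\{l,-l\}$. At least one of them equals $l$, and $G(y,-l)\le e^{-100n}G(y,l)$ for
every $y$.

Let $\varphi$ be the indicator of the positive even integers, and take
$t=4^{l+1}$. For one of the two sizes $N_l$ and $N_{l+1}$, $\Qh_t(\varphi)$ is
within $1/4$ of $1$ with probability $1-o(1)$. For the other, it is within $1/4$
of $0$ with probability $1-o(1)$. One of the events $\{\Q_t(\varphi)\le1/2\}$ and
$\{\Q_t(\varphi)\ge1/2\}$ has probability at least $1/2$. For one of the two
sizes, the error is therefore at least $1/4$ with probability at least
$1/2-o(1)$.

\end{document}
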